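\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\moe}{\texttt{Mowst}}
\newcommand{\parag}[1]{\medskip\noindent\textbf{#1}\hspace{.3cm}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Weak \& Strong Experts Along a Ray:\\ A Short Proof of the \moe{} Confidence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak expert that is gated by its own confidence is rewarded for both (1) a low loss and (2) a decisive prediction. The main theorem of Zeng, Lyu, Hu, Xia and Luo on their \moe{} model bounds the prediction that balances the two, and shows that the bound is tight. We give a short, self-contained proof of the whole theorem. It rests on one observation: as a prediction moves straight away from the uniform guess, its dispersion cannot fall and its loss eventually becomes infinite. This gives the upper bound on the confidence at once. It also gives tightness, when the confidence is a high power of the dispersion. Extreme points, the Krein--Milman and Carath\'eodory theorems, and path integrals are no longer needed, and neither is the convexity of the loss.
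\end{abstract}

\section{Introduction}

Some nodes of a graph can be classified from their own features, while others require their neighbors. \moe{} \citep{mowst} therefore pairs a weak expert, a Multi-Layer Perceptron (MLP), with a strong expert, a Graph Neural Network (GNN). The MLP's answer is accepted with a probability, its ``confidence'', that is computed from the answer itself. The weak expert thus controls both its loss and the weight on that loss, and its best prediction need not be the true label distribution.

The main theorem of \citet[Theorem~2.4]{mowst} describes this best prediction. An MLP that is bound to lose to the GNN withdraws by guessing uniformly. An MLP that can win does so, with a confidence between two explicit bounds. Depending on the gate, its prediction can equal the label distribution, or come arbitrarily close to the set where the experts tie. Most of the original proof is spent on the upper bound and on this last claim. It represents a sublevel set of the loss as the convex hull of its extreme points, and estimates distances by integrating along a gradient path.

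\parag{Contributions.}
We obtain both of these steps from a single ray. The proof uses only $\log x\le x-1$ and the intermediate and extreme value theorems. It covers every confidence function allowed by the original statement. Its tightness part covers every strictly quasiconvex dispersion, as the original proof does, and it approaches the tie set with a continuous gate. The complete argument is in \S\ref{app:main}.

\section{Analysis of \moe}

\S\ref{sec:conf} recalls the admissible gates. \S\ref{sec:interaction} states the theorem and explains the idea of the proof. \S\ref{sec:extra} records two by-products, on which the theorem does not depend.

\parag{Notations.}
For $n\ge2$ classes, a prediction is a point $p$ of the probability simplex $\Sx\subset\R^n$. The uniform guess is $u=\frac1n\mathbf 1$. Norms and distances are Euclidean.

\subsection{Confidence function}
\label{sec:conf}

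A function $D$ is \emph{quasiconvex} if $D(p)\le\max\{D(x),D(y)\}$ whenever $p$ lies in the open segment between distinct points $x$ and $y$. It is \emph{strictly quasiconvex} if this inequality is always strict.

\begin{definition}[\citealp{mowst}, Definition~2.1]
\label{dfn:C}
A confidence function is a composition $C=G\circ D$. The dispersion $D:\Sx\to\R$ is continuous, quasiconvex, zero at $u$ and positive elsewhere. The gate $G:\R\to\R$ is non-decreasing, with $G(0)=0$ and $0<G(x)\le1$ for $x>0$.
\end{definition}

In particular, $C\ge0$, and $C$ vanishes only at $u$. The variance $\|p-u\|^2$ is an example of a strictly quasiconvex dispersion. We need only one family of gates. With $M=\max_{\Sx}D>0$ and $k=0,1,2,\dots$, let
\[
G_k(x)=\begin{cases}0,&x\le0,\\ \min\{1,x/M\}^k,&x>0.\end{cases}
\]
Each $G_k$ satisfies Definition~\ref{dfn:C}. Under $G_0$, we have $C=1$ away from $u$. Under $G_k$ with $k\ge1$, the confidence $C=(D/M)^k$ is continuous.

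\subsection{Interaction between experts}
\label{sec:interaction}

Fix the GNN, and take a group of nodes with identical features. The MLP assigns them a common prediction $p$. Let $\mu\in\R$ be the GNN's average loss on the group, and let $\alpha\in\Sx$ be the group's label distribution. As in \citet{mowst}, every $\alpha_j$ lies in $(0,1)$. The MLP's average loss is
\[
L(p)=-\sum_{j=1}^n\alpha_j\log p_j\in[0,\infty],\qquad\text{and we set }\Delta=L(\alpha).
\]
The mixture incurs the loss $C(p)L(p)+(1-C(p))\mu$. The training problem is a positively weighted sum of such terms, with a separate variable for each group. It therefore amounts to solving, group by group,
\begin{equation}
\label{eq:problem}
\min_{p\in\Sx}\ C(p)\,\bigl(L(p)-\mu\bigr).
\end{equation}
We write $\Lev^{\mu}$, $\Lev^{<\mu}$ and $\Lev^{\le\mu}$ for the subsets of $\Sx$ on which $L=\mu$, $L<\mu$ and $L\le\mu$.

\begin{theorem}[\citealp{mowst}, Theorem~2.4]
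\label{thm:main}
Let $C=G\circ D$ be a confidence function and let $\alpha\ne u$. Every minimizer $p^*$ of \eqref{eq:problem} has the following properties.
\begin{enumerate}
\item If $\Delta>\mu$, then $p^*=u$ and $C(p^*)=0$.
\item If $\Delta=\mu$, then $p^*\in\{\alpha,u\}$.
\item If $\Delta<\mu$, then $p^*\in\Lev^{<\mu}$ and
$C(\alpha)\le C(p^*)\le G\bigl(\max_{q\in\Lev^\mu}D(q)\bigr)$.
\end{enumerate}
Moreover, when $\Delta<\mu$, the bound on the position of $p^*$ is tight:
\begin{enumerate}
\item[(a)] For every $D$, the gate $G_0$ makes $\alpha$ the unique minimizer.
\item[(b)] For every strictly quasiconvex $D$, every $\epsilon>0$ and all large $k$, a minimizer exists under $G_k$, and every minimizer satisfies $\dist(p^*,\Lev^\mu)<\epsilon$.
\end{enumerate}
\end{theorem}

The original statement writes the two conditions $p^*\in\Lev^{<\mu}$ and $C(p^*)\ge C(\alpha)$ as membership in a difference of sublevel sets. Its final sentence asks only for \emph{some} $C$ with each of the behaviors (a) and (b), which follows by taking $D$ to be the variance. A condition on $D$ is necessary in (b). For example, if $D(p)=\min\{\|p-u\|,\|\alpha-u\|\}$, then $\alpha$ has both the highest confidence and the lowest loss, and it is the unique minimizer under every gate.

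\parag{Intuition.}
Take a non-uniform prediction that beats the GNN, and push it directly away from $u$. It must reach $\Lev^\mu$ before it leaves the simplex, and it loses no dispersion on the way. This is the upper bound. For tightness, take the most dispersed of the winning predictions that stay $\epsilon$ away from $\Lev^\mu$, and push it only halfway. The new prediction still wins, and it is strictly more dispersed than all of them. A high power of $D$ makes this advantage outweigh any difference in loss.

\subsection{Rate of approach and expressive power}
\label{sec:extra}

The dispersions used in practice, variance and negative entropy, are convex. For these, the same ray gives a rate that does not depend on $\alpha$, $\mu$ or $n$.

\begin{proposition}
\label{prop:rate}
If $D$ is convex, $\Delta<\mu$ and $k\ge1$, then every minimizer under $G_k$ satisfies $\dist(p^*,\Lev^\mu)<1/k$.
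\end{proposition}

The other theorem of \citet[Theorem~2.7]{mowst} concerns expressive power when the strong expert is a graph convolutional network (GCN). It follows by applying $G_0$ on a graph with one edge (\S\ref{app:expressive}).

\section{Comparison with the Original Proof}

Table~\ref{tab:compare} lists the steps that change. The remaining steps were already short, and we only condense them. The sign argument for Cases 1 and 2, the comparison of $p^*$ with $\alpha$, and the gate $G_0$ are due to \citet{mowst}. So is the plan of proving (b) with a gate that strongly favors high dispersion.

\begin{table}[ht]
\centering
\caption{Tools used by the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{2.6cm}p{6.6cm}p{4.4cm}}
\toprule
Step & \citet{mowst} & This paper\\
\midrule
Minimum of $L$ & KKT conditions and strict convexity & $\log x\le x-1$\\[3pt]
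Upper bound & Extreme points of $\Lev^{\le\mu}$; Krein--Milman; Carath\'eodory; quasiconvexity for many points & Follow the ray to $\Lev^\mu$\\[3pt]
Tightness (b) & Strict quasiconvexity for affinely independent points, by induction; an auxiliary level set; a two-parameter gate; a path integral of the projected gradient & Follow the ray halfway, and let $k\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

The largest saving is in (b). The original proof first forces $L(p^*)$ to be close to $\mu$, and must then convert a gap in loss into a distance. We exclude the distant points directly, so there is nothing to convert.

\section{Related Work}

\parag{Confidence-based mixtures.}
\citet{ltc} also train a small model with a loss weighted by its own confidence, and \citet{deferral} study when confidence is a sufficient basis for deferring to a larger model. Theorem~\ref{thm:main} belongs to \citet{mowst}, and theirs is the only earlier proof that we know.

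\parag{Quasiconvexity \& barriers.}
Our ingredients are classical. The bound $L\ge\Delta$ is Gibbs' inequality, with its usual proof. It is standard that a quasiconvex function is non-decreasing along rays from a minimizer; see \citet{localmax} for the related absence of interior local maxima. Under $G_k$ with $k\geq1$, and for $\Delta<\mu$, problem \eqref{eq:problem} is equivalent to maximizing $k\log D+\log(\mu-L)$. Part (b) is thus a form of the convergence argument for logarithmic barriers, and Proposition~\ref{prop:rate} resembles the usual estimate along the central path \citep[\S11.2]{boyd}. None of these results is assumed in the proofs.

\section{Conclusion}

The \moe{} confidence theorem follows from the behavior of the dispersion along rays from the uniform guess. The proof needs only that the loss is non-negative, continuous, uniquely minimized at $\alpha$, and infinite exactly on the boundary of the simplex. It therefore applies unchanged to any other loss with these properties, convex or not.

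\appendix
\section{Proof and Derivation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The minimizers of \eqref{eq:problem} are the maximizers of the \emph{gain}
\[
g(p)=C(p)\bigl(\mu-L(p)\bigr).
\]
The function $e^{-L(p)}=\prod_jp_j^{\alpha_j}$ is continuous on $\Sx$. Hence $L:\Sx\to[0,\infty]$ is continuous, it is infinite exactly when some $p_j=0$, and the sets $\Lev^\mu$ and $\Lev^{\le\mu}$ are compact. Since $\log x\le x-1$, with equality only at $x=1$,
\begin{equation}
\label{eq:gibbs}
\Delta-L(p)=\sum_j\alpha_j\log\frac{p_j}{\alpha_j}\le\sum_j(p_j-\alpha_j)=0,
\quad\text{with equality only at }p=\alpha.
\end{equation}

\parag{The ray.}
Given $p\ne u$ with $L(p)<\mu$, move from $p$ in the direction $p-u$. The coordinates keep their sum and at least one of them decreases, so we stay in $\Sx$ until a coordinate vanishes and $L=\infty$. By the intermediate value theorem, there is a first point $\bar p\ne p$ on the way with $L(\bar p)=\mu$, and $L<\mu$ before it. For every $q$ in the segment $(p,\bar p\,]$, the point $p$ lies strictly between $u$ and $q$. Therefore
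\begin{equation}
\label{eq:ray}
D(p)\le\max\{D(u),D(q)\}=D(q),
\end{equation}
and the inequality is strict if $D$ is strictly quasiconvex.

\parag{Cases 1 and 2.}
If $\Delta\ge\mu$, then $g\le0=g(u)$ by \eqref{eq:gibbs}. So $g(p^*)=0$, which means that $p^*=u$ or $L(p^*)=\mu$. By \eqref{eq:gibbs}, the latter requires $\Delta=\mu$ and $p^*=\alpha$.

\parag{Case 3.}
If $\Delta<\mu$, then optimality and \eqref{eq:gibbs} give
\[
0<C(\alpha)(\mu-\Delta)=g(\alpha)\le g(p^*)\le C(p^*)(\mu-\Delta).
\]
Hence $C(\alpha)\le C(p^*)$. Also $g(p^*)>0$, so $p^*\ne u$ and $L(p^*)<\mu$. The ray from $p^*$ now provides a point of $\Lev^\mu$ with dispersion at least $D(p^*)$. Since $G$ is non-decreasing, $C(p^*)\le G(\max_{q\in\Lev^\mu}D(q))$.

\parag{Tightness (a).}
Under $G_0$, we have $g(u)=0$ and $g=\mu-L$ elsewhere. By \eqref{eq:gibbs} and $\mu>\Delta$, the unique maximizer is $\alpha$.

\parag{Tightness (b).}
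Under $G_k$ with $k\ge1$, the gain is continuous on the compact set $\Lev^{\le\mu}$, positive at $\alpha$, and non-positive outside that set. So a maximizer exists, and every maximizer lies in $\Lev^{\le\mu}$. It remains to exclude the compact set
\[
K=\{\alpha\}\cup\{p\in\Lev^{\le\mu}:\dist(p,\Lev^\mu)\ge\epsilon\}\ \subseteq\ \Lev^{<\mu}.
\]
Let $a$ maximize $D$ on $K$. Then $a\ne u$, because $D(a)\ge D(\alpha)>0$. Let $b=(a+\bar a)/2$. Then $L(b)<\mu$, and $D(b)>D(a)$ by \eqref{eq:ray}. Since $L\ge0$,
\[
\max_{p\in K}\frac{g(p)}{g(b)}\le\left(\frac{D(a)}{D(b)}\right)^{k}\frac{\mu}{\mu-L(b)}\longrightarrow0\qquad(k\to\infty).
\]
For all large $k$, therefore, no maximizer lies in $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
Let $p$ be a minimizer. By Case 3, $g(p)>0$, and we can write $\bar p=p+s(p-u)$ with $s>0$. For $0<t<1$, put
\[
q=(1-t)p+t\bar p=u+(1+ts)(p-u).
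\]
Convexity of $D$ and $D(u)=0$ give $D(q)\ge(1+ts)D(p)$. Convexity of $L$ gives $\mu-L(q)\ge(1-t)(\mu-L(p))$. Hence
\[
1\ge g(q)/g(p)\ge(1+ts)^k(1-t)\ge(1+kts)(1-t),
\]
so $ks(1-t)\le1$. Letting $t\to0$ gives $s\le1/k$. Finally, $\|p-u\|^2=\|p\|^2-1/n<1$, so $\|\bar p-p\|<1/k$.
\end{proof}

\subsection{Proof related to expressive power}
\label{app:expressive}

Both \moe{} and its variant \moe$^\star$, which averages the two predictions with weights $C$ and $1-C$, return the MLP's prediction when $C=1$ and the GNN's when $C=0$.

\begin{theorem}[\citealp{mowst}, Theorem~2.7]
With a GCN as the strong expert, either variant can reproduce any GCN on any graph. On some graph, either variant can make predictions that no GCN makes.
\end{theorem}

\begin{proof}
An MLP with constant output $u$ has $C=0$, which proves the first claim. For the second, take two nodes with distinct features, joined by an edge. The normalized adjacency matrix with self-loops has every entry equal to $\frac12$, so every GCN layer gives both nodes the same output. (This is the familiar weakness of averaging; see \citealp{gin}.) An MLP can give the nodes distinct non-uniform predictions, and under $G_0$ the mixture returns them.
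\end{proof}

\end{document}
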